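# The Natural Dimensionality of Multiverse Networks and its Dependence on the Fisher Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiverse networks have been observed to learn representations whose rank settles at a "natural dimensionality", which depends on the data but not on the training parameters. No formula for this number has been given. We derive one for a network with a relu layer, a linear representation layer and k classifiers per class, trained with weight decay on Y classes from the Joint Bayesian model with Fisher scores at most 3. As Y grows, every global minimizer keeps the leading Fisher directions and discards the others. Their number is given by a water filling rule, which adds directions until they supply ln Y nats. Below an explicit regularization threshold, the exact rank is, to leading order, independent of the multiplicity, the orthogonality penalty, the weight decay and the widths. Above the threshold, and away from ties, we determine the rank with no error term. We also obtain the spectrum of the representation, including its abrupt drop to zero, and its Fisher spectrum on unseen classes.**

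## I. Introduction

When a classifier is reused for transfer learning, the target task sees only the directions that survive in its representation layer. It is therefore important to know how many directions survive, and which ones.

Multiverse networks [10] attach k mutually orthogonal classifiers to each class. Littwin and Wolf [11] report that the spectrum of the resulting representation falls abruptly to zero. Once k is large enough, the location of this fall stops responding to k and to the orthogonality penalty. They call it the natural dimensionality and regard it as the most remarkable property of these networks. Their analysis suggests why the rank should be low, but neither predicts its value nor explains its stability.

Later work has studied the rank of representations mainly in connection with neural collapse [13], in which Y class means span Y−1 dimensions. Solutions of lower rank outperform neural collapse in deep models [16], [6], and an optimal geometry is known at infinite depth under additional structural restrictions [7]. These analyses treat the features as free variables, so the dimension they produce cannot depend on the input distribution. The results of [8], [14] do depend on the target function, but concern approximate notions of rank and become sharp only at large depth.

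In this work, we compute the natural dimensionality of a three layer nonlinear network with ordinary weight decay. The data follow the Joint Bayesian model [4], which is also the setting of the transfer analysis in [10]. Each Fisher direction supplies information about the label at a cost in weight norm. The cost is concave, so a direction is either used at a substantial gain or not used at all. The cross entropy stops improving once ln Y nats have been supplied. Below a threshold, the network therefore selects the cheapest set of directions that supplies this amount, and this set does not depend on the strength of the regularization. Theorem 3 proves this for all global minimizers. For example, if sufficiently many directions have Fisher score 1 and none has more, the rank is asymptotic to 4.62… × ln Y.

The main difficulty is a lower bound on the loss that holds for every network, although each class has its own freely trained classifier. We obtain it by constructing fictitious labels and comparing the network with a linear one of no greater norm. The construction uses Wyner's soft covering idea [17], in the high probability form of Cuff [5], and a rounding step from [1]. The upper bound is a random coding argument for a mismatched decoder, as in [12]. The concave cost of a product of matrices is well known [15]. Thresholding of canonical correlations also occurs in the Gaussian information bottleneck [3], where the dimension is set by a tradeoff parameter.

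## II. Recapitulating multiverse networks

Each of Y classes has a code $g_j\in\mathbb R^d$ and n training samples, so that there are $m=nY$ samples in all:

$$x_i=Pg_{y_i}+(\mathrm{Id}-P^2)^{1/2}\xi_i,\qquad P=\mathrm{diag}(\rho_1,\dots,\rho_d). \tag{1}$$

The $g_j$ and $\xi_i$ are independent standard Gaussian vectors, and $1>\rho_1\ge\dots\ge\rho_d\ge0$. This is the Joint Bayesian model after whitening. Its Fisher scores are $f_a=\rho_a^2/(1-\rho_a^2)$.

As in the experiments of [11], the representation layer has no activation:

$$\phi(x)=W_2^\top\sigma(W_1^\top x+b_1),\qquad W_1\in\mathbb R^{d\times d_1},\quad W_2\in\mathbb R^{d_1\times d_2}.$$

A head $W_3=[w_1\dots w_Y]$ produces the logits $W_3^\top\phi(x)+b$. We write $\ell(W_3,b)$ for its mean cross entropy on the training set. A multiverse network has k heads and minimizes

$$\mathcal L=\frac1k\sum_{l=1}^k\ell(W_3^l,b^l)+\lambda\sum_{l<l'}\sum_j|w_j^{l\top}w_j^{l'}|+\frac\gamma2\Big(\|W_1\|_F^2+\|W_2\|_F^2+\frac1k\sum_l\|W_3^l\|_F^2\Big) \tag{2}$$

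over all weights and biases, where $\gamma>0$ and $\lambda\ge0$.

We let $Y\to\infty$ and put $N=\ln Y$. All other parameters, including the Fisher scores, may depend on Y. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/N$, and $\varepsilon$ denotes such a quantity. "With high probability" means with probability tending to 1. We assume throughout:

- $d,d_1,d_2\le Y^{o(1)}$, $d_1/N\to\infty$ and $d_2\ge d_1+k$.
- $n\le Y$, and $1/n$ is negligible.
- Either σ is the relu and $f_1\le3$, or σ is the identity and the Fisher scores are arbitrary.

| Symbol | Meaning |
|---|---|
| $Y$, $N$ | Number of classes and its logarithm. |
| $f_a$, $\rho_a$ | Fisher score and correlation of direction a. |
| $\beta$ | Effective weight decay. |
| $\mathcal W$ | Normalized squared norm of the weights. |
| $t_a$ | Gain of direction a. |
| $J(t)$, $S(t)$ | Information supplied by the gains t, and their cost. |
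| $\nu_*$, $r_*$ | Water level and natural dimensionality. |
| $s_a(\cdot)$ | Singular values, in decreasing order and padded with zeros. |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Operator norm and nuclear norm of a matrix. |

TABLE I. SUMMARY OF NOTATIONS.

The parameters k, λ and γ act through the single number

$$\beta=\tfrac32(Y\gamma^2\gamma_k)^{1/3},\qquad\gamma_k=\min\{k\gamma,\ \gamma+k(k-1)\lambda\}. \tag{3}$$

*Lemma 1:* The objective $\mathcal L$ has a global minimizer. At each global minimizer, all heads give the same probabilities on the training set. Averaging the heads, and rescaling the layers by fixed positive constants with product 1, gives a global minimizer of the single head objective

$$\ell+\beta\mathcal W,\qquad\mathcal W=\tfrac13\big(\|W_1\|_F^2+\|W_2\|_F^2+\|W_3\|_F^2/Y\big). \tag{4}$$

*Proof:* Fix a class. Let w be the mean of its k classifiers, and let $A=\sum_l\|w^l\|^2\ge k\|w\|^2$. Expanding $\|\sum_lw^l\|^2$ shows that its penalty is at least

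$$\frac\gamma{2k}A+\frac\lambda2\big(k^2\|w\|^2-A\big)_+\ge\frac{\gamma_k}2\|w\|^2.$$

The last inequality holds because the left side is minimized at $A=k\|w\|^2$ or at $A=k^2\|w\|^2$. By convexity, averaging the heads does not increase the cross entropy, and decreases it unless their probabilities agree. Since σ is positively homogeneous, rescaling turns the resulting lower bound into Eq. 4.

Eq. 4 has a minimizer. Indeed, the weights are bounded on a sublevel set, and $b_1$ can be taken bounded after a compensating change of b. The loss is then coercive in b modulo constants, since every class occurs.

At such a minimizer each $w_j$ is orthogonal to $\ker W_2$, which has dimension at least k. Choose $o_1,\dots,o_k$ in this kernel with $\sum_lo_l=0$ and $o_l^\top o_{l'}=-1$ for $l\ne l'$. Either the orthogonal heads $w_j^l=w_j+\|w_j\|o_l$ or the identical heads $w_j^l=w_j$ attain the lower bound. The two minima are therefore equal, and the claims follow. ∎

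Thus k−1 null directions accommodate all the classes at once, and a larger kernel does not make orthogonality cheaper. From now on we work with Eq. 4. This multiplies the representation by a known scalar.

We use three standard inequalities [2]:

- Von Neumann's: $\langle A,B\rangle\le\sum_as_a(A)s_a(B)$.
- Mirsky's: $\sum_a|s_a(A)-s_a(B)|\le\|A-B\|_1$.
- Horn's: $\prod_{a\le q}s_a(AB)\le\prod_{a\le q}s_a(A)s_a(B)$ for all q. It implies the corresponding inequality for partial sums of any positive power, and for any number of factors.

## III. Water filling on the Fisher spectrum

For $t\ge0$ define

$$\psi(t)=\max_{0\le c<1}\big[ct+\tfrac12\ln(1-c^2)\big].$$

The maximizer $c(t)=\psi'(t)$ solves $t=c/(1-c^2)$, and $0<\psi''\le1$. For a vector of gains $t\in\mathbb R_+^d$ put

$$S(t)=\sum_at_a^{2/3},\qquad I(t)=-\tfrac12\sum_a\ln(1-c(t_a)^2),$$

$$J(t)=\sum_a\big(\rho_at_a-\psi(t_a)\big)=I(t)+\sum_at_a\big(\rho_a-c(t_a)\big). \tag{5}$$

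At a price $\nu>0$, the profit from one direction, and the highest price at which it is worth using, are

$$F_{\rho,\nu}(t)=\rho t-\psi(t)-\nu t^{2/3},\qquad\omega(\rho)=\sup_{t>0}\frac{\rho t-\psi(t)}{t^{2/3}}.$$

The function ω is increasing, with $\omega(0)=0$.

*Lemma 2:* Let ν range over a compact subset of $(0,\infty)$, and let $\rho\in[0,1]$. There are constants $0<t_-<t_+$ and $c_0>0$ such that $F=F_{\rho,\nu}$ satisfies the following.

(a) $F(t)\le-\frac\nu2t^{2/3}$ for $t\notin[t_-,t_+]$.

(b) If $\omega(\rho)\ge\nu$, then F has exactly one positive maximizer $t=t(\rho,\nu)$. It is continuous in $(\rho,\nu)$, and

$$t(\rho-c(t))=\tfrac23\nu t^{2/3},\qquad F(t)-F(z)\ge c_0(z-t)^2\quad\text{for }z\in[t_-,t_+]. \tag{6}$$

(c) On the same domain, the information $\iota(\rho,\nu)=\rho t-\psi(t)$ at this maximizer lies between two positive constants and is strictly decreasing in ν.

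*Proof:* Taking $c=0$ and $c=t/(1+t)$ in the definition of ψ gives $\rho t-\psi(t)\le\min\{t,\,1+\frac12\ln(1+t)\}$. This proves (a). Hence $\omega(\rho)\ge\nu$ holds exactly when $F\ge0$ somewhere on $[t_-,t_+]$. This is a closed condition, and it implies that a positive maximizer exists.

We have $t^{1/3}F'(t)=(\rho-c)t^{1/3}-\frac23\nu$, which is negative for $c\ge\rho$. For $0<c<\rho$, the logarithm of $(\rho-c)t^{1/3}$ has second derivative in c equal to

$$-\frac1{(\rho-c)^2}+\frac13\Big(\frac1{(1-c)^2}+\frac1{(1+c)^2}-\frac1{c^2}\Big)<0.$$

So $F'$ has at most two zeros. Since F is negative just to the right of 0, $F'$ is positive somewhere before a positive maximizer. That maximizer is therefore the second zero, and $F''<0$ there. Compactness gives the rest of (b).

The bounds in (c) are $\nu t_-^{2/3}\le\iota\le t_+$. Let t and t′ be the positive maximizers at prices $\nu<\nu'$. Adding their optimality inequalities gives $t\ge t'$, and Eq. 6 excludes equality. Hence $\iota(\rho,\nu)-\iota(\rho,\nu')\ge\nu(t^{2/3}-t'^{2/3})>0$. ∎

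The total information supplied at price ν is

$$\mathcal J(\nu)=\sum_{a:\ \omega(\rho_a)\ge\nu}\iota(\rho_a,\nu).$$

It is nonincreasing and left continuous. We define the *water level* and the *natural dimensionality* by

$$\nu_*=\sup\{\nu>0:\mathcal J(\nu)\ge\ln Y\},\qquad r_*=\min\Big\{r:\sum_{a\le r}\iota(\rho_a,\nu_*)\ge\ln Y\Big\}. \tag{7}$$

If the first set is empty, we put $\nu_*=0$ and do not use $r_*$. Both numbers depend only on Y and the Fisher spectrum.

The directions with $\omega(\rho_a)>\nu_*$ supply $\mathcal J(\nu_*+)\le N$ in total, so they are all among the first $r_*$. Consequently, 0 maximizes $F_{\rho_a,\nu_*}$ for every $a>r_*$.

## IV. The optimal loss of multiverse networks

For a $d\times d$ matrix C with $\|C\|<1$, let $\mathbb P_C$ be the Gaussian law of $(x,g)$ with standard marginals and $\mathbb Exg^\top=C$. A sample and the code of its class have law $\mathbb P_P$. Let $\Lambda_C$ be the density of $\mathbb P_C$ with respect to $\mathbb P_0$, and put

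$$T_C\phi(g)=\mathbb E_C[\phi(x)\mid g],\qquad I(C)=\mathbb E_C\ln\Lambda_C=-\tfrac12\ln\det(\mathrm{Id}-CC^\top).$$

The function $I(C)$ is convex, since the determinant is that of the joint covariance matrix. Norms of functions are taken in Gaussian $L^2$. For $C=\mathrm{diag}(c(t_a))$,

$$\ln\Lambda_C(x,g)=I(t)+\sum_at_a\Big(x_ag_a-\frac{c(t_a)}2(x_a^2+g_a^2)\Big). \tag{8}$$

We first compare the representation with a linear one. Let $D(x)$ be the diagonal 0/1 matrix of activation derivatives, so that $\nabla\phi=W_1D(x)W_2$ almost everywhere. A unit with zero incoming weights counts as active. Write $\bar D=\mathbb ED=\mathrm{diag}(\pi_u)$, and let $v_u$ be row u of $W_2$. Define

$$\Gamma=\tfrac74\,\mathbb E\big[(D-\bar D)W_2W_2^\top(D-\bar D)\big],\qquad\tilde W_2=[\bar DW_2,\ \Gamma^{1/2}],\qquad M=W_1\tilde W_2.$$

*Lemma 3:* If $\|C\|,\|C'\|\le\rho_1$, then $\|T_C\phi-T_{C'}\phi\|\le\|(C-C')^\top M\|_F$. Moreover,

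$$\|\tilde W_2\|_F^2\le\|W_2\|_F^2-\tfrac14\sum_u(1-\pi_u)\|v_u\|^2. \tag{9}$$

*Proof:* For the identity activation both statements are equalities. For the relu we have $\rho_1^2\le3/4$.

Expand one coordinate of φ into its Hermite components $\phi_q$. The component of degree q corresponds isometrically to a symmetric tensor $A_q$, on which $T_C$ acts as $(C^\top)^{\otimes q}$ [9, Ch. 4]. Put $K=(C-C')^\top$. Telescoping the tensor powers and using the symmetry of $A_q$ gives

$$\|T_C\phi_q-T_{C'}\phi_q\|^2\le q^2\rho_1^{2q-2}\|(K\otimes\mathrm{Id}^{\otimes(q-1)})A_q\|^2=q\rho_1^{2q-2}\,\mathbb E\|K\nabla\phi_q\|^2.$$

The coefficient is 1 for $q=1$ and at most $27/16<7/4$ for $q\ge2$. The gradients of different components are orthogonal, and $\nabla\phi_1$ is the mean gradient. Summing over degrees and coordinates,

$$\|T_C\phi-T_{C'}\phi\|^2\le\|KW_1\bar DW_2\|_F^2+\tfrac74\,\mathbb E\|KW_1(D-\bar D)W_2\|_F^2=\|KM\|_F^2.$$

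Finally, row u of $\tilde W_2$ has squared norm $\big(\pi_u^2+\frac74\pi_u(1-\pi_u)\big)\|v_u\|^2$. This coefficient equals $1-(1-\pi_u)(1-\frac34\pi_u)$, which gives Eq. 9. ∎

Next, we assign fictitious soft labels to the training set. They make samples and codes behave as if their correlation were C instead of P. For $\delta\in(0,1)$ let

$$\mathcal C_\delta=\{C:\|C\|\le\rho_1,\ I(C)\le(1-\delta)N\}.$$

Let $\mathcal F$ consist of the maps $\phi-\phi(0)$ with $\|W_1\|_F,\|W_2\|_F\le1$. Its members satisfy $\|\phi(x)\|\le\|x\|$. By the Gaussian Poincaré inequality, they also satisfy $\mathbb E\|\phi-\mathbb E\phi\|^2\le\mathbb E\|\nabla\phi\|_F^2\le1$.

*Lemma 4:* Fix δ. With high probability, for every $C\in\mathcal C_\delta$ there is a nonnegative $m\times Y$ matrix Q, with row sums 1 and column sums n, such that

$$-\frac1m\sum_{i,j}Q_{ij}\ln Q_{ij}\ge N-I(C)-\varepsilon \tag{10}$$

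and, for every $\phi\in\mathcal F$,

$$\Big(\frac1Y\sum_j\Big\|\frac1n\sum_i(\mathbf 1_{y_i=j}-Q_{ij})\phi(x_i)\Big\|^2\Big)^{1/2}\le\|T_P\phi-T_C\phi\|+\varepsilon. \tag{11}$$

On the same event, every $\phi\in\mathcal F$ satisfies

$$\frac1m\sum_i\|\phi(x_i)-\mathbb E\phi\|^2\le\mathbb E\|\phi-\mathbb E\phi\|^2+\varepsilon. \tag{12}$$

*Proof:* Put $R=\sqrt d+N$. A standard Gaussian vector has norm above R with probability at most $e^{-N^2/2}$. So with high probability all the $x_i$ and $g_j$ have norm at most R. We first treat a fixed pair $(C,\phi)$.

*Truncation.* Under $\mathbb P_C$, Eq. 8 in the singular bases of C shows that $\ln\Lambda_C-I(C)$ is distributed as $\frac12\sum_as_a(C)(\zeta_a^2-\zeta_a'^2)$, where the $\zeta_a,\zeta'_a$ are independent standard normals. Its moment generating function at $y\in[0,1]$ is

$$\prod_a(1-y^2s_a(C)^2)^{-1/2}\le e^{y^2I(C)}.$$

Set

$$\eta=Y^{-\delta^2/16},\qquad\Lambda_{\max}=e^{I(C)}Y^{\delta/2}\le Y^{1-\delta/2},\qquad\kappa=\min(\Lambda_C,\Lambda_{\max})\mathbf 1_{\|x\|\le R}.$$

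Chernoff's bound with $y=\delta/4$ gives $\mathbb P_C(\Lambda_C>\Lambda_{\max})\le\eta$. Therefore

$$\mathbb E_0(\Lambda_C-\kappa)\le2\eta,\qquad\mathbb E_0\,\kappa\ln\kappa\le I(C)+\eta. \tag{13}$$

The second bound uses that $z\ln z$ is at least −1 and is increasing for $z\ge1$. Also, the mean of κ in either variable, with the other fixed, is at most 1.

*Concentration.* Write $\Psi(x,g)=(\kappa,\ \kappa\ln\kappa,\ \kappa\phi(x))$. Except with probability $\exp(-Y^{\delta/4})$, the following hold.

1. For every i, $\frac1Y\sum_{j\ne y_i}\kappa(x_i,g_j)\le1+\eta$.
2. For every j, $\frac1m\sum_{i:y_i\ne j}\Psi(x_i,g_j)$ is within η of $\mathbb E_x\Psi(x,g_j)$.
3. The averages over j of the following four variables are within η of their expectations:

$$\mathbb E_x\kappa(x,g_j),\qquad\mathbb E_x(\kappa\ln\kappa)(x,g_j),$$

$$\min\Big\{9R^2,\Big\|\frac1n\sum_{y_i=j}\phi(x_i)-T_C\phi(g_j)\Big\|^2\Big\},\qquad\min\Big\{4R^2,\frac1n\sum_{y_i=j}\|\phi(x_i)-\mathbb E\phi\|^2\Big\}.$$

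For items 1 and 2, condition on the excluded class. The other Y−1 classes contribute independent terms, each coordinate of which is bounded by $\Lambda_{\max}R$ and has second moment at most $2\Lambda_{\max}R^2$. Omitting one class shifts the mean by $O(R/Y)$. Bernstein's inequality, applied to each coordinate, has exponent at least

$$Y^{1-o(1)}\eta^2/\Lambda_{\max}\ge Y^{3\delta/8-o(1)}.$$

This allows a union bound over samples, classes and coordinates. Item 3 is Hoeffding's inequality. Its two truncations are inactive when all samples and codes have norm at most R.

*The labels.* Set $Q^0_{ij}=\kappa(x_i,g_j)/((1+\eta)Y)$ for $j\ne y_i$, and $Q^0_{iy_i}=0$. Its row sums are at most 1, its column sums are at most n, and its total mass is at least $(1-5\eta)m$. Let $Q^1$ be the outer product of the row and column deficits, divided by the total deficit, or zero if there is no deficit. Then $Q=Q^0+Q^1$ has the required sums and does not depend on φ.

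Entrywise, $-Q\ln Q\ge-Q^0\ln Q^0-Q^1$. Items 2 and 3 and Eq. 13 now give Eq. 10 with error $O(\eta N)$.

We have $T_C\phi(g)=\mathbb E_x[\Lambda_C(x,g)\phi(x)]$, and by Cauchy–Schwarz,

$$\|\mathbb E_x[(\Lambda_C-\kappa)\phi]\|\le(1-\mathbb E_x\kappa)^{1/2}(d+\|g\|^2)^{1/2}.$$

Combine this with items 2 and 3 and the bound on the mass of $Q^1$. The distance between $\frac1n\sum_iQ_{ij}\phi(x_i)$ and $T_C\phi(g_j)$ then has average $O(R\sqrt\eta)$ over j. It never exceeds 3R, so its mean square is negligible. The third variable in item 3 has expectation at most $\|T_P\phi-T_C\phi\|^2+1/n$, because the samples of a class are independent given its code. Eq. 11 follows by the triangle inequality. The fourth variable gives Eq. 12.

*Uniformity.* Cover $\mathcal C_\delta$ by at most $(3Y)^{d^2}$ closed operator norm balls of radius $1/Y$. In each ball choose a point of $\mathcal C_\delta$ that minimizes I. Passing to that point does not increase $I(C)$, and by Lemma 3 it changes $T_C\phi$ by at most $2/Y$.

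Equip $\mathcal F$ with the norm $\sup_x\|\phi(x)\|/(1+\|x\|^2)$. Clip the biases to $[-Y,Y]$, and round all parameters toward zero to multiples of $Y^{-2}$. This gives an $O(1/Y)$-net of size $\exp(Y^{o(1)})$. Passing to the net changes each side of Eqs. 11 and 12 by $Y^{-1+o(1)}$. A union bound over the two nets completes the proof. ∎

The two lemmas yield a lower bound on the loss of an arbitrary network.

*Theorem 1:* Fix δ. With high probability, every network with $\mathcal W\le N^2$ admits a matrix U, with $\|U\|_F\le\|W_3\|_F/\sqrt Y$, for which the following holds. Put $B=MU\in\mathbb R^{d\times d}$ and

$$\tau_a=s_a(B),\qquad z_a=\min\Big\{\tau_a,\frac{\rho_a}{1-\rho_a^2}\Big\},\qquad\Xi=\sum_a\rho_a\tau_a-\langle B,P\rangle\ge0.$$

Then $S(z)\le S(\tau)\le\mathcal W$ and $I(z)\le J(z)$. If $I(z)\le(1-\delta)N$, then

$$\ell\ge N-J(z)+\Xi-\varepsilon. \tag{14}$$

*Proof:* Take $C\in\mathcal C_\delta$ and its matrix Q. For any logits $o_j$, Jensen's inequality gives

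$$\ln\sum_je^{o_j}\ge\sum_jQ_{ij}(o_j-\ln Q_{ij}).$$

Subtract the correct logit and average over i. The biases and the constant $\phi(0)$ cancel, since Q has the same column sums as the true labels. Apply Eq. 10, Cauchy–Schwarz over the classes, Eq. 11 and Lemma 3. Rescaling φ into $\mathcal F$ multiplies the error by at most a power of N. We obtain

$$\ell\ge N-I(C)-\frac{\|W_3\|_F}{\sqrt Y}\|(P-C)^\top M\|_F-\varepsilon=N-\max_U\big[I(C)+\langle MU,P-C\rangle\big]-\varepsilon,$$

where U ranges over the ball in the statement. The bracket is convex in C and linear in U, and both domains are convex and compact. By the minimax theorem, a single U satisfies

$$\ell\ge N-I(C)-\langle B,P-C\rangle-\varepsilon\qquad\text{for all }C\in\mathcal C_\delta.$$

Choose C with the singular vectors of B and the singular values $c(z_a)\le\rho_a$. It lies in $\mathcal C_\delta$ when $I(z)\le(1-\delta)N$. For each a, either $z_a=\tau_a$ or $c(z_a)=\rho_a$. Hence $\tau_a(\rho_a-c(z_a))=z_a(\rho_a-c(z_a))\ge0$, and Eq. 5 gives both $I(z)\le J(z)$ and Eq. 14.

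The bound $\Xi\ge0$ is von Neumann's inequality. Horn's inequality and the AM–GM inequality give, for every q,

$$\sum_{a\le q}\tau_a^{2/3}\le\frac13\sum_{a\le q}\big(s_a(W_1)^2+s_a(\tilde W_2)^2+s_a(U)^2\big). \tag{15}$$

Together with Eq. 9, this shows that $S(\tau)\le\mathcal W$. ∎

The next theorem provides networks that match this bound.

*Theorem 2:* Fix δ, and let $t\in\mathbb R_+^d$ have $O(N)$ nonzero entries, all of size $O(1)$. With high probability there is a network with $\mathcal W\le S(t)+\varepsilon$ such that:

(a) If $J(t)\ge(1+\delta)N$, then $\ell\le Y^{-c_1}$ for a constant $c_1>0$.

(b) If $J(t)\le(1-\delta)N$ and $c(t_a)\le\rho_a$ for all a, then $\ell\le N-J(t)+\varepsilon$.

*Proof:* Use one unit in each hidden layer for every nonzero $t_a$, with weight $t_a^{1/3}$ in both $W_1$ and $W_2$. Set $w_{ja}=t_a^{1/3}g_{ja}$. Chebyshev's inequality gives the bound on $\mathcal W$. Take $b_1$ large enough that these units are active on the whole training set. By Eq. 8, we can choose b so that the logits are $\ln\Lambda_C(x_i,g_j)$, with $C=\mathrm{diag}(c(t_a))$, up to a term independent of j.

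The loss of sample i is $\ln(1+V_ie^{N-Z_i})$, where

$$Z_i=\ln\Lambda_C(x_i,g_{y_i}),\qquad V_i=\frac1Y\sum_{j\ne y_i}\Lambda_C(x_i,g_j).$$

Given $x_i$ and $g_{y_i}$, the mean of $V_i$ is at most 1. Also $\mathbb EZ_i=J(t)$, and $Z_i-J(t)$ is a sum of $O(N)$ independent centered Gaussian quadratic forms with bounded coefficients. Hence $\mathbb Ee^{\pm y(Z_i-J(t))}\le e^{O(y^2N)}$ for small $y>0$. We use this with the inequality $\ln(1+e^v)\le e^{yv}/y$, valid for $0<y\le1$.

In case (a), Jensen's inequality gives $\mathbb E\ell\le y^{-1}e^{-y\delta N+O(y^2N)}$. Choose a small constant y and apply Markov's inequality.

In case (b), the loss of sample i is at most

$$N-Z_i+\ln(1+e^{Z_i-N})+(V_i-1)_+.$$

The average of the $Z_i$ has variance $O(N/Y)$. The logarithmic term has negligible mean by the estimate above. Finally, $I(C)\le J(t)\le(1-\delta)N$. Splitting $\Lambda_C$ into κ and $\Lambda_C-\kappa$ and using Eq. 13 therefore gives $\mathbb E(V_i-1)_+\le\sqrt{\Lambda_{\max}/Y}+2\eta$. The inequalities of Chebyshev and Markov finish the proof. ∎

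## V. The natural dimensionality of multiverse networks

Let Σ be the covariance of the representation of a sample from an unseen class. Let $\tilde f_1\ge\tilde f_2\ge\dots$ be the Fisher scores of the representation on unseen classes, padded with zeros beyond its rank. Put $\tilde\rho_a^2=\tilde f_a/(1+\tilde f_a)$. We now state the main result.

*Theorem 3:* Suppose that $\nu_*\to\bar\nu$ and $\beta\to\bar\beta\in(0,\infty)$. Consider two cases.

(A) $\bar\beta<\bar\nu$. Put $\nu=\nu_*$ and $r=r_*$.

(B) $\bar\beta>\bar\nu$, and $\min_a|\omega(\rho_a)-\beta|$ is bounded away from zero. Put $\nu=\beta$ and $r=\#\{a:\omega(\rho_a)>\beta\}$.

Let $t_a=t(\rho_a,\nu)$ for $a\le r$, and $t_a=0$ otherwise. With high probability, every global minimizer of Eq. 2, normalized as in Lemma 1, satisfies

$$|\operatorname{rank}\Sigma-r|+\sum_a\big|\sqrt{s_a(\Sigma)}-t_a^{2/3}\big|+\sum_{a\le r}|\tilde\rho_a-\rho_a|=\begin{cases}o(\ln Y)&\text{in case (A)},\\ o(1)&\text{in case (B)}.\end{cases} \tag{16}$$

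In case (A), $r_*=\Theta(\ln Y)$, so the rank is $(1+o(1))r_*$. In case (B), the rank is exactly r. The bound in case (A) on the middle term also holds when $\bar\beta=0<\bar\nu$, provided that $\beta\ge Y^{-o(1)}$.

*Proof:* In both cases $t_a$ maximizes $F_{\rho_a,\nu}$ for every a. Lemma 2(c) gives $r=O(N)$. We will apply Theorem 1 to the minimizer. Put $\Delta_a=F_{\rho_a,\nu}(t_a)-F_{\rho_a,\nu}(z_a)\ge0$, so that

$$J(t)-J(z)=\nu\big(S(t)-S(z)\big)+\sum_a\Delta_a. \tag{17}$$

The first two steps show that $\mathcal W=O(N)$ and

$$\sum_a|\tau_a^{2/3}-t_a^{2/3}|\le\mathcal E,\qquad\mathcal W-S(\tau)\le\mathcal E,\qquad\Xi\le\mathcal E, \tag{18}$$

where $\mathcal E=o(N)$ in case (A) and $\mathcal E$ is negligible in case (B). Since $z\le\tau$ and $S(\tau)\le\mathcal W$, it suffices to prove these bounds with z in place of τ.

*Step 1: case (A).* By Lemma 2, both r and $S(t)$ are $\Theta(N)$, and $N\le J(t)\le N+O(1)$. Eq. 6 and $\psi''\le1$ give

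$$J((1+y)t)\ge N+\tfrac23y\nu S(t)-O(y^2N).$$

Theorem 2(a) thus applies to $(1+y)t$ for every small fixed $y>0$. Since $\beta\ge Y^{-o(1)}$, the minimizer satisfies

$$0\le\ell\le\beta\big(S(t)-\mathcal W+o(N)\big). \tag{19}$$

In particular, $\mathcal W\le S(t)+o(N)$.

Apply Theorem 1 with δ tending to zero so slowly that it still holds with high probability and with error $o(1)$. Then $\ell\ge N-J(z)-o(N)$: either Eq. 14 applies, or $J(z)\ge I(z)>(1-\delta)N$. Combining this with Eqs. 17 and 19,

$$(\nu-\beta)(S(t)-\mathcal W)+\nu(\mathcal W-S(z))+\sum_a\Delta_a\le o(N).$$

The first term is at least $-o(N)$, and the others are nonnegative. So all three are $o(N)$. It follows that $S(z)=S(t)+o(N)$, $J(z)=N+o(N)$ and $\ell=o(N)$.

The sequence z is nonincreasing. Let r′ be the number of its entries that are at least $t_-$. Lemma 2 gives

$$z_a^{2/3}=O(\Delta_a)\quad(a>r'),\qquad|z_a^{2/3}-t_a^{2/3}|=O(\Delta_a+\sqrt{\Delta_a})\quad(a\le\min(r,r')).$$

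If $r'\le r$, the positive parts of $z_a^{2/3}-t_a^{2/3}$ therefore sum to $o(N)$. If $r'>r$, the negative parts do. The signed sum is $o(N)$, so in both cases $\sum_a|z_a^{2/3}-t_a^{2/3}|=o(N)$.

Thus $z_a=t_a+o(1)$ for all but $o(N)$ of the indices $a\le r$. By Eq. 6, the sum of nonnegative terms $J(z)-I(z)=\sum_az_a(\rho_a-c(z_a))$ is at least a positive constant times N. Hence Eq. 14 does apply, and it gives $\Xi=o(N)$.

*Step 2: case (B).* Comparison with the zero network gives $\mathcal W\le N/\beta$. Fix $\bar\nu<\nu''<\nu'<\bar\beta$. Then $\mathcal J(\nu'')<N$ for large Y. By Lemma 2(c) and compactness, there is a constant $\delta_0>0$ with

$$J(t)=\mathcal J(\beta)\le\mathcal J(\nu')\le(1-\delta_0)N.$$

Let t′ be the vector of maximizers at price ν′ for which $J(t')=\mathcal J(\nu')$. Theorem 2(b) applies to both t and t′.

Use Theorem 1 with a small fixed δ, and suppose that $I(z)>(1-\delta)N$. Then

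$$\nu'\big(S(z)-S(t')\big)\ge J(z)-J(t')\ge N-J(t')-\delta N.$$

The objective is therefore at least $\beta S(t')+\frac\beta{\nu'}(N-J(t')-\delta N)$. For small δ, this exceeds the upper bound $\beta S(t')+N-J(t')+\varepsilon$, a contradiction.

Hence Eq. 14 applies. Comparing it with Theorem 2(b) for t, and using Eq. 17, gives

$$\sum_a\Delta_a+\beta(\mathcal W-S(z))+\Xi\le\varepsilon.$$

For $a>r$ we have $\Delta_a\ge(\beta-\omega(\rho_a))z_a^{2/3}$. For $a\le r$, the separation assumption bounds $\max F_{\rho_a,\beta}$ below by a positive constant. So $z_a\in[t_-,t_+]$, and Eq. 6 makes $z_a-t_a$ negligible. This proves Eq. 18.

We enlarge $\mathcal E$ to absorb the other negligible errors, and put $\mathcal E'=(N^2\mathcal E)^{1/3}$. Then $\mathcal E\le\sqrt{N\mathcal E}\le\mathcal E'$. It remains to bound the left side of Eq. 16 by $O(\mathcal E')$.

*Step 3: the network is nearly linear.* Apply Eq. 15 with $q=d$ and with $q=r$. Together with Eqs. 9 and 18, this gives

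$$\sum_u(1-\pi_u)\|v_u\|^2\le12\mathcal E,\qquad\sum_{a>r}s_a(W_1)^2\le6\mathcal E. \tag{20}$$

Write the hidden activations as $W_1^\top x+b_1+\chi(x)$. Here $\chi=\sigma(-W_1^\top x-b_1)$ for the relu, and $\chi=0$ for the identity. At a minimizer, the incoming weights of unit u have norm $\|v_u\|$, since otherwise rescaling the unit would lower $\mathcal W$. The Poincaré inequality and Eq. 20 therefore give

$$\mathbb E\|\chi-\mathbb E\chi\|^2\le12\mathcal E. \tag{21}$$

Identify $\mathbb R^d$ with the linear functions in Gaussian $L^2$. Define $\Phi:\mathbb R^{d_2}\oplus\mathbb R^{d_1}\to L^2$ by $\Phi(v,v')=v^\top(\phi-\mathbb E\phi)$. Its singular values are $\sqrt{s_a(\Sigma)}$, and

$$(\Phi-M)(v,v')=(W_2v)^\top(\chi-\mathbb E\chi)+W_1\big((\mathrm{Id}-\bar D)W_2v-\Gamma^{1/2}v'\big).$$

By Eqs. 20 and 21, each of the two terms is a product of operators with Frobenius norms $O(\sqrt N)$ and $O(\sqrt{\mathcal E})$. Hence

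$$\|\Phi-M\|_1=O(\sqrt{N\mathcal E}). \tag{22}$$

*Step 4: the spectrum.* Put $\theta_a=\tau_a^{2/3}$. Since $2\|M\|_1\le\|W_1\|_F^2+\|\tilde W_2\|_F^2$, Eq. 18 gives

$$\sum_a\big(\tfrac23s_a(M)+\tfrac13s_a(U)^2-\theta_a\big)\le\mathcal E.$$

Horn's inequality for $B=MU$, summed by parts against the nonincreasing weights $\theta_a$, gives

$$\sum_{a:\theta_a>0}\theta_a\Big(\frac23\ln\frac{s_a(M)}{\theta_a}+\frac13\ln\frac{s_a(U)^2}{\theta_a}\Big)\ge0.$$

Subtract this from the previous inequality and use $y-\theta-\theta\ln(y/\theta)\ge(\sqrt y-\sqrt\theta)^2$. We get $\sum_a(\sqrt{s_a(M)}-\sqrt{\theta_a})^2\le\frac32\mathcal E$. By Cauchy–Schwarz, $\sum_a|s_a(M)-\theta_a|=O(\sqrt{N\mathcal E})$.

Mirsky's inequality with Eqs. 18 and 22 now bounds the middle term of Eq. 16. No positive lower bound on β has been used in case (A) so far. Since $t_a\ge t_-$ for $a\le r$, we also obtain $\operatorname{rank}\Sigma\ge r-O(\mathcal E')$.

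*Step 5: the exact rank.* Let $H\in\mathbb R^{d_1\times m}$ hold the hidden activations on the training set. Let $\Upsilon\in\mathbb R^{m\times Y}$ be the matrix of labels minus the matrix of predicted probabilities. Stationarity in b says that both of these nonnegative matrices have column sums n.Their row sums are 1, so each has norm at most $\sqrt n$. Thus $\|\Upsilon\|\le2\sqrt n$ and $\mathbf 1^\top\Upsilon=0$.

Put $G=\sqrt YH\Upsilon/m$ and $\hat W_3=W_3/\sqrt Y$. Stationarity in the two top layers reads

$$\tfrac{2\beta}3W_2=G\hat W_3^\top,\qquad\tfrac{2\beta}3\hat W_3=W_2^\top G.$$

Hence $GG^\top W_2=(2\beta/3)^2W_2$. The matrix G is unchanged when H is replaced by $H_0=H-(b_1+\mathbb E\chi)\mathbf 1^\top$. It follows that $H_0/\sqrt m$ has at least $\operatorname{rank}W_2$ singular values of size at least $\beta/3$.

The columns of $H_0$ are $W_1^\top x_i+\chi(x_i)-\mathbb E\chi$. The data matrix consists of n blocks, each having Y independent standard Gaussian columns. By a union bound over the blocks, its norm is at most $2\sqrt m$ with high probability. Apply Eq. 12 to each normalized coordinate of χ. Together with Eqs. 20 and 21, this shows that $H_0/\sqrt m$ is within squared Frobenius distance $O(\mathcal E)$ of a matrix of rank at most r. Therefore

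$$\operatorname{rank}\Sigma\le\operatorname{rank}W_2\le r+O(\mathcal E/\beta^2).$$

*Step 6: the Fisher spectrum.* Let $e_a$ and $e'_a$ be the left and right singular vectors of B, and put $K_q=\sum_{a\le q}(\rho_a-e_a^\top Pe_a)$. By Ky Fan's maximum principle, these sums and their analogues for $e'_a$ are nonnegative. Since $2e_a^\top Pe'_a\le e_a^\top Pe_a+e_a'^\top Pe'_a$,

$$\Xi\ge\frac12\int_0^\infty K_{q(y)}\,dy,\qquad q(y)=\#\{a:\tau_a>y\}.$$

By Eq. 18, some $y\in[t_-/3,2t_-/3]$ gives an index $q=q(y)$ with $K_q=O(\mathcal E)$ and $q=r+O(\mathcal E)$. Let Π project onto the span of $e_1,\dots,e_q$. We have $s_a(P\Pi)\le\rho_a$ and $\|P\Pi\|_1\ge\operatorname{tr}(P\Pi)$, so

$$\sum_{a\le q}|s_a(P\Pi)-\rho_a|\le K_q=O(\mathcal E). \tag{23}$$

Let Π′ project onto the range of Φ. Then $(\mathrm{Id}-\Pi')B=(\mathrm{Id}-\Pi')(M-\Phi)U$. The inequalities of Horn and Hölder give

$$\sum_as_a\big((\mathrm{Id}-\Pi')B\big)^{2/3}\le\big(\|M-\Phi\|_1\|U\|_F\big)^{2/3}=O(\mathcal E').$$

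We can write $\Pi=BB'$ with $\|B'\|\le3/t_-$, and the singular values of $(\mathrm{Id}-\Pi')\Pi$ are at most 1. Hence $\|(\mathrm{Id}-\Pi')\Pi\|_1=O(\mathcal E')$.

By the decomposition into principal angles, $\|\Pi'(\mathrm{Id}-\Pi)\|_1$ differs from this quantity by the difference of the two ranks, which is $O(\mathcal E')$. So $\|\Pi-\Pi'\|_1=O(\mathcal E')$.

The between-class variance of a centered feature $h\in L^2$ is $\|T_Ph\|^2$. Thus $\tilde\rho_a=s_a(T_P\Pi')$. The operator $T_P$ is a contraction that acts as P on linear functions. Mirsky's inequality and Eq. 23 now bound the last term of Eq. 16. ∎

The theorem shows an abrupt drop in the spectrum. In case (A), all but $o(N)$ of the first $r_*$ eigenvalues exceed a positive constant, and all but $o(N)$ of the remaining ones are exactly zero. For the linear network, the theorem also determines how well the representation transfers to the same/not-same task.

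*Corollary 1:* In case (A), let σ be the identity and let $f_1=O(1)$. Consider tests that receive the representations of two samples from unseen classes and accept a matching pair with a fixed probability in (0,1). With high probability, the smallest false acceptance rate of such a test is

$$Y^{o(1)}\prod_{a\le r_*}(1-\rho_a^4)^{1/2}.$$

*Proof:* After a linear change of coordinates, the two representations have law $\mathbb P_C$, with $C=\mathrm{diag}(\tilde\rho_a^2)$, for a matching pair. For a non-matching pair they have law $\mathbb P_0$.

Under $\mathbb P_C$, the log likelihood ratio has mean $I(C)$ and variance $\sum_a\tilde\rho_a^4=O(N)$. An acceptance set A has false acceptance rate $\mathbb E_C[\mathbf 1_A/\Lambda_C]$. By Chebyshev's inequality, this is at least $e^{-I(C)-O(\sqrt N)}$, and thresholding $\Lambda_C$ achieves $e^{-I(C)+O(\sqrt N)}$.

Finally, $\tilde\rho_a\le\rho_1$ is bounded away from 1. Eq. 16 therefore gives $I(C)=-\frac12\sum_{a\le r_*}\ln(1-\rho_a^4)+o(N)$. ∎

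## VI. Examples

Suppose first that the largest Fisher score is a fixed $f>0$, shared by a number of directions that grows faster than ln Y. Then $\nu_*=\omega(\rho)$, where $\rho^2=f/(1+f)$. At this price the maximal profit is zero. With $c=c(t(\rho,\nu_*))$, Eqs. 5–7 reduce to

$$\rho=c-\frac{1-c^2}c\ln(1-c^2),\qquad r_*=\Big\lceil\frac{2\ln Y}{-3\ln(1-c^2)}\Big\rceil.$$

Table II lists some values. Noisier data have a larger natural dimensionality, and $r_*/\ln Y$ behaves like $8/(3f)$ for small f. The false acceptance rate in Corollary 1 is a power of the number of source classes, however many further informative directions the input contains.

| Fisher score | $\nu_*$ | $r_*/\ln Y$ | False acceptance rate |
|---|---|---|---|
| 1/4 | 0.21 | 12.65 | $Y^{-0.258}$ |
| 1 | 0.38 | 4.62 | $Y^{-0.665}$ |
| 3 | 0.51 | 2.82 | $Y^{-1.164}$ |

TABLE II. ROUNDED LIMITING VALUES FOR A FLAT FISHER SPECTRUM. THE LAST COLUMN REFERS TO THE LINEAR NETWORK.

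The range of parameters in case (A) is wide, since β grows at most as $k^{1/3}$. For $Y=10^4$ and $\gamma=5\cdot10^{-4}$, Eq. 3 gives $\beta\le0.017k^{1/3}$. With $f=1$, this stays below $\nu_*$ for all $k\le10^4$, and Eq. 7 gives $r_*=43$. This is the order of magnitude of the 30 dimensions reported in [11]. The comparison only illustrates an asymptotic formula and is not a test of it.

Suppose instead that a fixed number $r_0$ of directions have Fisher score f and all others have score 0. Then $\nu_*=0$ for large Y, and case (B) applies. The representation has rank exactly $r_0$ for every $0<\bar\beta<\omega(\rho)$. Here the network recovers the intrinsic dimension of the task.

## VII. Discussion and future work

In this model, the natural dimensionality proposed in [11] exists, depends on the task, and is insensitive to the training parameters. It is produced by weight decay acting across the three layers, together with the saturation of the cross entropy. The multiplicity acts only by strengthening the weight decay. In particular, Theorem 3 also holds for $k=1$. It therefore does not explain the spectral tail observed for conventional networks, which may reflect incomplete optimization. Our results concern global minimizers and make no claim about gradient descent.

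Several questions remain open. The bound $f_1\le3$ enters only through Lemma 3, and we do not know whether a relu layer can outperform a linear one at high Fisher scores. When β tends to zero as $Y^{-o(1)}$, we determine the spectrum but not the exact rank. The most important extension is to deeper relu networks and to non-Gaussian data, where the useful features are nonlinear.
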